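\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newcommand{\be}{\begin{equation}}
\newcommand{\en}{\end{equation}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Eigenvectors under a GUE perturbation: an exact finite-size law\\ and the critical point of the Rosenzweig--Porter model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the eigenvectors of $H_0+V$, where $V$ belongs to the Gaussian Unitary Ensemble (GUE). We prove that the large-$N$ Breit--Wigner description becomes an exact law for the entire eigenvector once the saddle-point equations are given independent exponential weights. This holds for every $N$, $H_0$, coupling and energy, with the energy resolved by a Gaussian window as wide as one matrix element of $V$. We then take independent levels with a Lipschitz density whose width diverges, at any rate, relative to the spectral width of $V$. At energies where this density is positive, one explicit function gives the leading asymptotics of the disorder-averaged moments of order $q>1/2$ in the fractal, critical and localised regimes. At the critical point we also find the limiting joint law of all intensities. For the Gaussian Rosenzweig--Porter model these asymptotic results hold at a sharp energy as well.
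\end{abstract}

\section{Introduction}

When a perturbation couples many levels of a quantum system, its effect on the eigenvectors cannot be found order by order. The simplest setting in which one can hope for a complete answer is
\be
H=H_0+V,\qquad H_0=\mathrm{diag}(d_1,\dots,d_N),
\en
with $V$ a GUE matrix of variance $\avg{|V_{ij}|^2}=\tau$. Since the GUE is unitarily invariant, taking $H_0$ diagonal is no restriction. For $\tau=1/N$ and $N\to\infty$, Truong and Ossipov \cite{TO} used supersymmetry to obtain the moments of the $n$th component of an eigenvector at energy $E$,
\be\label{TO}
I_q(n)\simeq\frac{\Gamma(q+1)}{N^q\,[(E-t_0-d_n)^2+s_0^2]^q}.
\en
Here $z_0=E-t_0+\ii s_0$ solves the Pastur equation $z_0+N^{-1}\sum_i(z_0-d_i)^{-1}=E$ \cite{Pastur,Biane}. The mean profile was also studied in \cite{ABB}. Gaussian fluctuations around it were proved under regularity assumptions on $H_0$ in \cite{BHY,Benigni}. For general $H_0$ and Wigner perturbations, Cipolloni, Erd\H{o}s and Henheik \cite{CEH} bounded the components by the profile, up to small powers of $N$.

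Much of the interest in \eqref{TO} comes from the Rosenzweig--Porter model \cite{RP}, where the $d_i$ are independent with variance $\sigma^2=N^{\gamma-1}$. Its eigenvectors are fractal for $1<\gamma<2$ and localised for $\gamma>2$ \cite{KKCA,FVB,SW,BS}. The work closest to ours is that of Fyodorov, Shcherbina and Shcherbina \cite{FSS}. They wrote the finite-$N$ Kac--Rice density of an eigenvector as a multiple integral with complex weights, and evaluated it by the saddle-point method for $1<\gamma<2$. This gave the participation sums and the extreme components for a typical realisation of the disorder. At the transition $\gamma=2$ only a bounded number of levels are in resonance, and the saddle-point method has no large parameter. The level correlations at this point have long been known \cite{KS}, and the eigenvectors have been examined numerically \cite{PTS}. We know of no earlier formula for their law, or for their mean inverse participation ratio, at a general critical coupling.

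In the first part of this paper we show that \eqref{TO} is the law of large numbers for an exact identity (Theorem~\ref{T1}). Take a standard complex Gaussian vector $g$, weight the $i$th term of the Pastur equation by $|g_i|^2$, and let $z$ be the root in the upper half-plane. The vector $\sqrt\tau(z-H_0)^{-1}g$, counted with weight $\im z$, then has exactly the law of an eigenvector of $H$ chosen in a Gaussian energy window of variance $\tau$. There is no condition on $N$, $H_0$, $\tau$ or $E$.

In the second part we apply the identity to independent $d_i$ with a Lipschitz density of width $\sigma\to\infty$, at energies where that density is positive (Theorem~\ref{T2}). For each $q>1/2$ we find the disorder-averaged moment with a relative error that vanishes for any growth of $\sigma$. This covers all $\gamma>1$ and the whole critical window. In that window we also identify the limit of the ranked intensities: it is the partition of the unit interval into Brownian excursions, reweighted by an explicit symmetric function that does not depend on the coupling. For Gaussian $d_i$ we finally remove the energy window.

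\section{The model with deterministic $H_0$}

Let $E_\alpha$ and $\psi_\alpha$ be the eigenvalues and normalised eigenvectors of $H$, and let $\varphi_a$ be the centred Gaussian density of variance $a$. For a measurable function $F\ge0$ on the unit sphere, invariant under a global phase, put
\be\label{A}
\A_E[F]=\Big\langle\sum_\alpha\varphi_\tau(E-E_\alpha)F(\psi_\alpha)\Big\rangle,\qquad
[F]_E=\frac{\A_E[F]}{\A_E[1]}.
\en
The moments are $I_q(n)=[\,|\psi(n)|^{2q}]_E$ and $I_q=[Y_q]_E$, where $Y_q=\sum_n|\psi(n)|^{2q}$.

Let $g\in\mathbb C^N$ have density $\pi^{-N}e^{-\|g\|^2}$, so that the $w_i=|g_i|^2$ are independent exponential variables of mean one. Consider the equation
\be\label{root}
z+\tau\sum_{i=1}^N\frac{w_i}{z-d_i}=E.
\en
If the $d_i$ take $k$ distinct values, this is a real polynomial equation of degree $k+1$, with a real root in each of the $k-1$ gaps. It therefore has at most one root in the upper half-plane $\mathbb C_+$, counted with multiplicity. We write this root as $z=E-t+\ii s$, and set $s=0$ if there is none. The real and imaginary parts of \eqref{root} are
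\be\label{ts}
t=\tau\sum_i\frac{w_i\,(E-t-d_i)}{(E-t-d_i)^2+s^2},\qquad
1=\tau\sum_i\frac{w_i}{(E-t-d_i)^2+s^2}.
\en
For $w_i=1$ and $\tau=1/N$ these are the saddle-point equations of \cite{TO}. By the second equation, $\Psi=\sqrt\tau\,(z-H_0)^{-1}g$ is a unit vector whenever $s>0$. Products such as $sF(\Psi)$ are taken to be zero when $s=0$.

\begin{theorem}\label{T1}
For every $N\ge1$, $H_0$, $\tau>0$, $E\in\mathbb R$ and $F$ as above,
\be\label{exact}
\A_E[F]=\frac1{\pi\tau}\avg{s\,F(\Psi)}.
\en
In particular, for every real $q>0$,
\be\label{exactmom}
I_q(n)=\frac{\tau^q}{\avg s}\avg{\frac{s\,w_n^q}{[(E-t-d_n)^2+s^2]^q}}.
\en
\end{theorem}

\begin{proof}
By scaling we may take $\tau=1$. We bring both sides to the same integral. The first two ingredients are known: the density of one eigenpair \cite{Fyodorov,Osman,FSS} and the duality for characteristic polynomials \cite{BH,Desrosiers}. They were combined in \cite{FSS}. We derive them briefly in order to fix the constants.

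\emph{One eigenpair.} Let $\dd\psi$ be the surface measure on the unit sphere of $\mathbb C^N$, divided by $2\pi$. A Hermitian matrix with a marked eigenpair $(\lambda,\psi)$ is specified by its block $M$ on $\psi^\perp$. Moving $\psi$ by $u\in\psi^\perp$ changes the off-diagonal block by $(\lambda-M)u$. The flat measure is therefore $\det(M-\lambda)^2\,\dd\lambda\,\dd M\,\dd\psi$. Put $m=\psi^\dagger H_0\psi$, and let $A$ be the compression of $H_0$ to $\psi^\perp$. The mean density of eigenpairs is then
\[
\pi^{1-N}\varphi_1(\lambda-m)\,e^{-\|(H_0-m)\psi\|^2}\avg{\det(A+V'-\lambda)^2},
\]
where $V'$ is a GUE matrix of size $N-1$ and variance one. With $x=(E+m)/2$ we have
\[
\varphi_1(E-\lambda)\varphi_1(\lambda-m)=\frac1{2\pi}e^{-(\lambda-x)^2-(x-m)^2}.
\]
Integration over $\lambda$ gives
\be\label{KR}
\A_E[F]=\frac{\pi^{1-N}}{2\sqrt\pi}\int\dd\psi\,F(\psi)\,e^{-\|(H_0-x)\psi\|^2}\avg{\det(A-x+\eta+V')^2},
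\en
where $\eta$ is an independent centred real Gaussian of variance $1/2$.

\emph{Duality.} If $Q$ is a $2\times2$ GUE matrix of variance one, then for any matrix $B$
\be\label{dual}
\avg{\det[(B+V')\otimes1_2]}=\avg{\det[B\otimes1_2+\ii\,1\otimes Q]}.
\en
Indeed, the two averages apply $e^{D_1/2}$ and $e^{D_2/2}$ to the determinant, viewed as a polynomial in its entries, where
\[
D_1=\sum_{j,k,a,b}\partial_{ja,ka}\partial_{kb,jb},\qquad D_2=-\sum_{j,k,a,b}\partial_{ja,jb}\partial_{kb,ka}.
\]
These operators commute, and $D_1\det=D_2\det$ by antisymmetry in the columns.

\emph{Cancellation of the trace.} The eigenvalues of $Q$ are $\eta'\pm y$. Here $\eta'$ is a centred Gaussian of variance $1/2$, and $y>0$ is independent of it, with density $4\pi^{-1/2}y^2e^{-y^2}$. By \eqref{dual}, the average in \eqref{KR} equals $\avg{\det[(A-x+\eta+\ii\eta')^2+y^2]}$. The law of $\eta+\ii\eta'$ is rotation invariant, so all its positive powers have mean zero and it can be deleted. This is the reason for the choice of window in \eqref{A}.

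Put $z=x+\ii y$, $R=(z-H_0)^{-1}$ and $\chi=\psi^\dagger R\psi$. Cramer's rule gives $\det(z-A)=\chi\det(z-H_0)$, and we obtain
\be\label{positive}
\A_E[F]=\frac2{\pi^N}\int\dd\psi\int_0^\infty\dd y\;y^2\,|\chi|^2\,|\det(z-H_0)|^2\,e^{-\|(z-H_0)\psi\|^2}F(\psi).
\en

\emph{Change of variables.} For $z\in\mathbb C_+$ and $g=(z-H_0)\psi$, equation \eqref{root} reads $z+\bar z\|\psi\|^2-\psi^\dagger H_0\psi=E$. It holds precisely when $\|\psi\|=1$ and $\re z=(E+m)/2$. Since the root is unique, the smooth map
\[
(\psi,y)\mapsto g=(z-H_0)\psi,\qquad z=\tfrac12(E+m)+\ii y,
\]
is a bijection onto the set of $g$ with $s>0$. Under this map $s=y$ and $\Psi=\psi$.

To find its Jacobian, identify a tangent vector $(\delta\psi,\delta y)$ isometrically with $u=\delta\psi+\psi\,\delta y\in\mathbb C^N$. With $\mathbf b=(H_0-m)\psi$ we have $\delta x=\re\mathbf b^\dagger u$ and $\delta y=\re\psi^\dagger u$, so that
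\[
R\,\delta g=u+R\psi\,\re\mathbf b^\dagger u+(\ii R\psi-\psi)\re\psi^\dagger u.
\]
This is a perturbation of the identity of real rank at most two. Since $\mathbf b^\dagger R\psi=(z-m)\chi-1$, its determinant is
\[
\det\begin{pmatrix}\re[(z-m)\chi]&-\im[(z-m)\chi]\\ \re\chi&-\im\chi\end{pmatrix}=y|\chi|^2.
\]
Hence $\dd g=2\pi y|\chi|^2|\det(z-H_0)|^2\,\dd\psi\,\dd y$, and \eqref{positive} equals $\pi^{-1}\avg{sF(\Psi)}$.
\end{proof}

As a check, take $H_0=0$, for which $s=(\tau\sum_iw_i-E^2/4)_+^{1/2}$. For $N=2$, $\tau=1$ and $F=1$, both sides of \eqref{exact} equal $(3/2+E^2/4)\varphi_2(E)$. For $\tau=1/N$ and large $N$ one recovers the semicircle law.

The window loses no information, because for bounded $F$
\[
\Big\langle\sum_\alpha e^{\ii kE_\alpha}F(\psi_\alpha)\Big\rangle=e^{\tau k^2/2}\int e^{\ii kE}\A_E[F]\,\dd E.
\]
At $k=0$ this gives the exact law of a uniformly chosen eigenvector.

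Let us see how \eqref{TO} follows. Let $\tau=1/N$, suppose that $|E|,|d_i|\le C$ and $s_0\ge c>0$, and let $h_0$ be the left side of \eqref{root} with all $w_i=1$. By Jensen's inequality,
\[
\re h_0'(z_0)=\frac{2s_0^2}N\sum_i|z_0-d_i|^{-4}\ge2s_0^2.
\]
On the disc $|z-z_0|\le c/2$ the derivative $h_0''$ is bounded. The supremum over this disc of $|N^{-1}\sum_i(w_i-1)/(z-d_i)|$ is $O(N^{-1/2})$ in every $L^k$, by Rosenthal's inequality and Cauchy's formula. Rouch\'e's theorem then gives $|z-z_0|\le N^{-1/3}$, outside an event of probability $O(N^{-k})$ for every $k$. That event is negligible, since $|\Psi(n)|\le1$ and $s^2\le\tau\sum_iw_i$. Thus \eqref{exactmom} reduces to \eqref{TO} with relative error $O(N^{-1/3})$, the factor $\Gamma(q+1)$ being $\avg{w_n^q}$.

\section{The model with random $H_0$}

Now let $\tau=1/N$ and $d_i=\sigma x_i$. The $x_i$ are independent of each other and of $V$, and have a fixed Lipschitz density $\varrho$ on $\mathbb R$. Both averages in the ratio \eqref{A} now include the disorder. We write $E=\sigma\varepsilon$, where $\varepsilon$ lies in a fixed compact set $K$ on which $\varrho>0$. The relevant coupling is
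\be\label{kappa}
\kappa=\frac{\pi\varrho(\varepsilon)\sqrt N}{\sigma},
\en
which is $\pi\sqrt\tau$ divided by the local level spacing of $H_0$. When $\kappa$ is of order one, $s$ and $t$ do not self-average.

The moments will be expressed through the entire function
\be\label{Mq}
M_q(\kappa)=1+q(q-1)\,\Gamma\big(q+\tfrac12\big)\sum_{n=1}^\infty\frac{(-\kappa)^n}{n!}\,
\frac{\Gamma(q-1+\frac n2)}{\Gamma(q+1-\frac n2)\,\Gamma(q+\frac12+\frac n2)}.
\en
To describe the whole eigenvector, let $\{p_j\}_{j\ge1}$ be a Poisson process on $(0,\infty)$ with intensity
\[
\nu(p)=\frac{\kappa}{2\sqrt\pi}\,p^{-3/2},
\]
and denote its expectation by $\EE$. The sum $T=\sum_{j\ge1}p_j$ satisfies $\EE e^{-vT}=e^{-\kappa\sqrt v}$. On the event $T<1$ put $p_0=1-T$, and let $\mathbf p$ be the decreasing rearrangement of $\{p_j\}_{j\ge0}$. Define
\be\label{Bk}
\mathbb B_\kappa[F]=e^{\kappa^2/4}\,\EE\big[p_0^{-1/2}F(\mathbf p);\,T<1\big].
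\en
This is the law of the Poisson process conditioned to have sum one. It is also the law of the excursion lengths of a Brownian bridge with a prescribed local time at zero \cite{PPY,AP}. Our proofs use only the definition \eqref{Bk}. Finally, let $e_k$ be the $k$th elementary symmetric function and put
\be\label{W}
W(\mathbf p)=1+\sum_{k\ge3}k(k-2)(2k-5)!!\;e_k(\mathbf p)=1+3e_3+24e_4+225e_5+\cdots.
\en

\begin{theorem}\label{T2}
In this setting, let $N\to\infty$ and let $\sigma=\sigma_N\to\infty$ at any rate.

(a) For each fixed real $q>1/2$, uniformly in $\varepsilon\in K$,
\[
I_q=M_q(\kappa)\,(1+o(1)).
\]

(b) Suppose that $\kappa\to\kappa_*\in(0,\infty)$. Then, for every bounded $\ell^1$-continuous function $F$ of the decreasingly ordered intensities $|\psi(n)|^2$, completed by zeros,
\[
[F]_E\to e^{-\kappa_*^2/4}\,\mathbb B_{\kappa_*}[WF].
\]
\end{theorem}

The proof occupies this section and the next. Multiply $H$ by $\sqrt N$ and move the energy to the origin. Then $\tau=1$ and $E=0$, and the $d_i$ have a density $f$ with
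\be\label{f}
Nf(d)=\frac\kappa\pi\,\frac{\varrho(\varepsilon+d/L)}{\varrho(\varepsilon)}\le C\kappa,\qquad L=\sigma\sqrt N.
\en
Constants may depend on $\varrho$, $K$ and $q$. Theorem~\ref{T1} gives $\pi\A_0[F]=\avg{sF(\Psi)}$, where
\[
z+S(z)=0,\qquad S(z)=\sum_i\frac{w_i}{z-d_i}.
\]
Since $Y_1=M_1=1$, part (a) follows once we show that
\be\label{goal}
\avg{sY_q}=\kappa M_q(\kappa)\,(1+o(1)),\qquad q>1/2.
\en
Passing to subsequences, we may assume that $\varepsilon$ converges in $K$ and that $\kappa$ converges in $[0,\infty]$. We first establish two bounds valid for all $\kappa$, and then treat the three cases.

\paragraph{Bounds on the components.}
We use Wegner's averaging over a single level \cite{Wegner}. Let $H'$ be $H$ without its first row and column, and let $\mathbf v$ be the off-diagonal part of that column. Put
\[
\Sigma(\lambda)=\mathbf v^\dagger(\lambda-H')^{-1}\mathbf v,\qquad X(\lambda)=\|(\lambda-H')^{-1}\mathbf v\|^2.
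\]
Almost surely, $\lambda$ is an eigenvalue of $H$ exactly when $d_1=\lambda-V_{11}-\Sigma(\lambda)$. The derivative of the right side is $1+X(\lambda)=|\psi(1)|^{-2}$. Changing variables from $d_1$ to $\lambda$ gives, for $G\ge0$,
\be\label{wegner}
\Big\langle\sum_\alpha|\psi_\alpha(1)|^2G\big(E_\alpha,|\psi_\alpha(1)|^{-2}-1\big)\Big\rangle
=\int\avg{f\big(\lambda-V_{11}-\Sigma(\lambda)\big)\,G\big(\lambda,X(\lambda)\big)}\dd\lambda.
\en
Summing over the sites shows that the mean density of eigenvalues of $H$ is at most $C\kappa$. The same holds for the eigenvalues $\mu_k$ of $H'$. We have $X=\sum_kw_k'/(\lambda-\mu_k)^2$, with exponential $w_k'$ independent of $H'$. Therefore
\[
\mathbb P(X>u)\le\Big\langle\sum_k\min\Big\{1,\frac{w_k'}{u(\lambda-\mu_k)^2}\Big\}\Big\rangle\le\frac{C\kappa}{\sqrt u},
\]
and $\avg{X^\beta}\le C_\beta\kappa^{2\beta}$ for $0<\beta<1/2$. Take $\beta=1-q$ if $q<1$, and $\beta=1/4$ otherwise. Then $|p^{q-1}-1|\le C(p^{-1}-1)^\beta$ for $0<p\le1$, and \eqref{wegner} yields
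\be\label{apriori}
\avg s\le C\kappa,\qquad\avg{s\,|Y_q-1|}\le C\kappa^{1+2\beta}.
\en

\paragraph{Bounds on the root.}
Because $\varrho$ is Lipschitz and integrable, $\mathcal G(\zeta)=\int\varrho(x)\,\dd x/(\zeta-x)$ is bounded on $\mathbb C_+$ and continuous up to the real axis, where $\im\mathcal G=-\pi\varrho$. For deterministic $\zeta\in\mathbb C_+$, the mean $\bar S(\zeta)=\avg{S(\zeta)}$ and the fluctuation $\tilde S=S-\bar S$ satisfy
\be\label{meanS}
\bar S(\zeta)=\frac{\kappa\,\mathcal G(\varepsilon+\zeta/L)}{\pi\varrho(\varepsilon)},\qquad|\bar S(\zeta)|\le C_0\kappa,\qquad
\langle|\tilde S(\zeta)|^2\rangle\le\frac{C\kappa}{\im\zeta}.
\en
If the root has $|z|\ge R\ge2C_0\kappa$, then $|\tilde S(z)/z|\ge1/2$. Apply the mean value inequality to $|\tilde S(\zeta)/\zeta|^2$ on the disc of radius $s/2$ about $z$. For any $\delta>0$ this gives
\be\label{tight}
\avg{s^2;\ s\ge\delta,\ |z|\ge R}\le C\kappa\int_{\im\zeta>\delta/2,\ |\zeta|>R/2}\frac{\dd^2\zeta}{|\zeta|^2\im\zeta}.
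\en
The integral is at most $2\pi/\delta$, and it tends to zero as $R\to\infty$. The choice $\delta=R=2C_0\kappa$ shows that
\be\label{s2}
\avg{s^2}\le C(1+\kappa^2).
\en

\paragraph{The case $\kappa\to0$.}
We have $|\Sigma|\le\|\mathbf v\|\sqrt X$ and $\avg{\|\mathbf v\|^2}<N$, so $\Sigma(\lambda)/L\to0$ in probability. By \eqref{f}, \eqref{wegner} and bounded convergence, $\avg s=\pi\A_0[1]=\kappa(1+o(1))$. Together with \eqref{apriori} and $M_q(0)=1$, this proves \eqref{goal}.

\paragraph{The case $\kappa\to\infty$.}
Put $z_*=-\kappa\mathcal G(\varepsilon)/(\pi\varrho(\varepsilon))$, so that $\im z_*=\kappa$, and let $\mathcal D$ be the disc $|\zeta-z_*|\le\kappa/2$. Since $\kappa/L=O(\sigma^{-2})\to0$, we have $\bar S=-z_*+o(\kappa)$ on $\mathcal D$. For $\im\zeta\ge\kappa/4$ and $k\ge2$, Rosenthal's inequality and \eqref{f} give $\langle|\tilde S(\zeta)|^k\rangle\le C_k(1+\kappa^{2-k})$. By Cauchy's formula, all moments of $\sup_{\mathcal D}|\tilde S|$ are bounded. The event $\Omega=\{\sup_{\mathcal D}|\tilde S|\le\sqrt\kappa\}$ thus fails with probability $O(\kappa^{-k})$ for every $k$.

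On $\Omega$, Rouch\'e's theorem gives $z=z_*+o(\kappa)$, with a deterministic bound on the error. Hence $sY_q=(1+o(1))\,\kappa Y^*$ on $\Omega$, where $Y^*=\sum_iw_i^q|z_*-d_i|^{-2q}$. By \eqref{f} and dominated convergence,
\be\label{fractal}
\avg{Y^*}\sim\frac{\Gamma(q+1)}\pi\,\kappa^{2-2q}\int\frac{\dd u}{(1+u^2)^q}=\frac{q\,\Gamma(q-\frac12)}{\sqrt\pi}\,\kappa^{2-2q}.
\en
The variance of $Y^*$ is $O(\kappa^{2-4q})$, so $\Omega^c$ contributes negligibly to $\avg{Y^*}$.

By \eqref{s2}, $\avg{s;\Omega^c}$ decays faster than any power of $\kappa$. So does $\avg{sY_q;\Omega^c}$. For $q\ge1$ this is because $Y_q\le1$. For $q<1$, write $q=\theta q'+1-\theta$ with $1/2<q'<q$. H\"older's inequality gives $\avg{sY_q;\Omega^c}\le\avg{sY_{q'}}^\theta\avg{s;\Omega^c}^{1-\theta}$, and \eqref{apriori} applies. We show at the end of the next section that $M_q(\kappa)$ has the same asymptotics as \eqref{fractal}. This proves \eqref{goal} in the present case.

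\paragraph{The case of finite $\kappa$.}
In limiting objects we write $\kappa$ for the limiting value. The pairs $(d_i,w_i)$ converge to a Poisson process with intensity $(\kappa/\pi)e^{-w}$ on $\mathbb R\times(0,\infty)$. For this process put
\[
S_\infty(z)=\lim_{R\to\infty}\sum_{|d_j|<R}\frac{w_j}{z-d_j}.
\]
Random functions of this type were studied in \cite{AW}. Both for finite $N$ and in the limit, the centred contribution of $|d_j|>R$ has variance $O(1/R)$, locally uniformly in $z\in\mathbb C_+$. By Cauchy's formula the same bound holds for the mean square of its supremum on a compact set. So $S_\infty$ exists as a locally uniform limit in mean square, and its mean is $-\ii\kappa$. By \eqref{meanS}, $S$ converges in law, jointly with the points, to $S_\infty+b$ for a real constant $b$. Using Skorokhod's representation we may assume that the convergence is almost sure.

The function $h(z)=z+b+S_\infty(z)$ is not identically zero, because $\im h\to-\infty$ as $z$ approaches a point $d_j$ vertically. By Hurwitz's theorem, applied to the truncated sums, it has at most one zero in $\mathbb C_+$. This remains true if any further point is added to the process.

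If $h$ has a zero $z_\infty$, then $z\to z_\infty$. Each intensity converges to $p_j=w_j/|z_\infty-d_j|^2$, and $\im h(z_\infty)=0$ says that $\sum_jp_j=1$. No mass is lost, so the ranked intensities converge in $\ell^1$. If $h$ has no zero, then the root, when it exists, eventually leaves every compact subset of $\mathbb C_+$. By \eqref{tight}, $s\to0$ in probability on this event. The bound \eqref{s2} provides uniform integrability. Consequently
\be\label{conv}
\avg{sF}\to\avg{sF}_\infty
\en
for bounded $\ell^1$-continuous $F$, where the right side refers to the zero of $h$.

This includes $F=Y_q$ for $q\ge1$. For $1/2<q'<q<1$, the function $\sum_j\min\{p_j^q,\delta^{q-1}p_j\}$ is bounded and continuous, and it differs from $Y_q$ by at most $\delta^{q-q'}Y_{q'}$. Letting $\delta\to0$, with \eqref{apriori} on the left and monotone convergence on the right, extends \eqref{conv} to all $Y_q$ with $q>1/2$.

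\section{The critical model}

It remains to evaluate the right side of \eqref{conv}. We shall prove that, for every measurable $G\ge0$,
\be\label{palm}
\Big\langle s\sum_jp_j\,G(p_j,\mathbf p)\Big\rangle_\infty=\kappa\,\EE\big[p_0^{-1/2}\,W(\mathbf p)\,G(p_0,\mathbf p);\,T<1\big],
\en
and then that
\be\label{momid}
\EE\big[p_0^{q-3/2}\,W(\mathbf p);\,T<1\big]=M_q(\kappa),\qquad q>1/2.
\en
The choice $G(p,\mathbf p)=p^{q-1}$ gives \eqref{goal}, and in particular $\avg s_\infty=\kappa$. The choice $G=F(\mathbf p)$ then gives part (b) of Theorem~\ref{T2}.

\paragraph{Exchanging one level for the root.}
By the Mecke formula \cite{LP}, the sum over $j$ becomes an integral over an added point $(d_0,w_0)$. The left side of \eqref{palm} is
\be\label{mecke}
\frac\kappa\pi\Big\langle\int\dd d_0\,\dd w_0\;e^{-w_0}\,s\,p_0\,G(p_0,\mathbf p)\Big\rangle,
\en
where the root is now that of $h_+(z)=h(z)+w_0/(z-d_0)$.

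Fix the Poisson configuration. For $z=x+\ii y\in\mathbb C_+$ put $a_j=x-d_j$, $p_j=w_j/(a_j^2+y^2)$ and $T=\sum_{j\ge1}p_j$. Then $\im h(z)=y(1-T)$ and $h_+(z)=h(z)+p_0(a_0-\ii y)$. Thus $z$ is the root for some added point if and only if $T<1$, and that point is determined by
\be\label{added}
p_0=1-T,\qquad a_0=-\frac{x+b+\re S_\infty(z)}{p_0}.
\en
By uniqueness of the root, the smooth map $z\mapsto(d_0,w_0)$ is injective. Differentiating $h_+(z)=0$ gives its Jacobian:
\[
\frac{p_0\,y}{a_0^2+y^2}\,\dd d_0\,\dd w_0=|h_+'(z)|^2\,\dd x\,\dd y,\qquad
h_+'(z)=2\ii y\chi,\qquad\chi=\sum_{j\ge0}\frac{p_j}{a_j+\ii y}.
\]
The formula for $h_+'$ uses $\sum_{j\ge0}p_j=1$.

For fixed $z$, the pairs $(a_j,p_j)_{j\ge1}$ form a Poisson process with intensity
\[
\Lambda_y(a,p)=\frac\kappa\pi(a^2+y^2)\,e^{-p(a^2+y^2)}.
\]
Their joint law with $S_\infty(z)$ does not depend on $x$, since translating the cutoff in $S_\infty$ changes the sum by $O(1/R)$ in mean. Inside the average we may therefore use the same configuration for all $x$. Then $x$ enters only through its explicit appearance in \eqref{added}, and $|\dd x|=p_0|\dd a_0|$. By Tonelli's theorem, \eqref{mecke} equals
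\be\label{yint}
4\int_0^\infty y^2\,\dd y\,\Big\langle p_0\int\dd a_0\,\Lambda_y(a_0,p_0)\,|\chi|^2\,G(p_0,\mathbf p);\ T<1\Big\rangle.
\en

\paragraph{Integrating out the levels.}
Put $r=2y^2$. Then
\[
\int\Lambda_y(a,p)\,\dd a=\nu(p)\,\vartheta(p),\qquad\vartheta(p)=(1+rp)\,e^{-py^2}.
\]
The function $\vartheta-1$ is integrable against $\nu$, and $\int(\vartheta-1)\nu\,\dd p=-\kappa y+\kappa y=0$. The Poisson process with intensity $\nu\vartheta$ thus has density $\prod_{j\ge1}\vartheta(p_j)$ relative to the one with intensity $\nu$. Including the added point,
\[
\prod_{j\ge0}\vartheta(p_j)=e^{-y^2}\,\Pi(r),\qquad\Pi(r)=\prod_{j\ge0}(1+rp_j)=\sum_{k\ge0}e_k(\mathbf p)\,r^k.
\]
Given the $p_j$, the $a_j$ with $j\ge0$ are independent, with densities proportional to $(a^2+y^2)e^{-p_ja^2}$. The variable $(a_j+\ii y)^{-1}$ then has mean $-2\ii yp_j/(1+rp_j)$ and variance $2p_j/(1+rp_j)^2$. The conditional mean of $|\chi|^2$ is therefore $2U(r)$, where
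\[
U(r)=\sum_{j\ge0}\frac{p_j^3}{(1+rp_j)^2}+r\Big(\sum_{j\ge0}\frac{p_j^2}{1+rp_j}\Big)^2.
\]
Substituting in \eqref{yint}, we obtain \eqref{palm} with
\be\label{Wint}
W=\frac4{\sqrt\pi}\int_0^\infty y^2e^{-y^2}\,\Pi(2y^2)\,U(2y^2)\,\dd y.
\en

We must check that this agrees with \eqref{W}. The second sum in $U$ equals $(1-\Pi'/\Pi)/r$, and the first is minus its derivative. Using $e_0=e_1=1$, we find
\begin{align*}
\Pi U&=\frac{\Pi''-2\Pi'+\Pi}r+\frac{\Pi-\Pi'}{r^2}\\
&=\sum_{k\ge0}\big[(k+3)(k+1)e_{k+3}-(2k+3)e_{k+2}+e_{k+1}\big]r^k.
\end{align*}
Since $\log\Pi(r)=o(r)$ as $r\to\infty$, we have $(k!\,e_k)^{1/k}\to0$, which justifies termwise integration. The integral \eqref{Wint} replaces $r^k$ by $(2k+1)!!$. The last two terms in the bracket then telescope to $e_1=1$, and the first gives the sum in \eqref{W}. This proves \eqref{palm}.

\paragraph{The moments.}
Write $W=\sum_{k\ge1}c_ke_k$, with $c_1=1$ and $c_2=0$. The binomial series shows that, for $|\xi|<1$,
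\[
\Phi(\xi):=\sum_{k\ge1}\frac{c_k}{k!}\Big(\frac\xi2\Big)^k=\frac{(1-\xi)^{-1/2}-(1-\xi)^{3/2}}4=\frac{\xi(2-\xi)}{4\sqrt{1-\xi}}.
\]
Let $e_k^\circ$ be the elementary symmetric functions of $\{p_j\}_{j\ge1}$, so that $e_k=e_k^\circ+p_0e_{k-1}^\circ$. The multivariate Mecke formula gives
\[
\EE[e^{-vT}e_k^\circ]=\frac{(\xi/2)^k}{k!}\,e^{-\kappa\sqrt v},\qquad\xi=\frac\kappa{\sqrt v}.
\]
This is integrable on vertical lines in $\re v>0$, so the measure $\EE[e_k^\circ;T\in\dd\ell]$ has a continuous density. Its convolutions with $\ell^{q-3/2}$ and $\ell^{q-1/2}$ are continuous too, and can be evaluated at $\ell=1$ by Laplace inversion. On a line $\re v>\kappa^2$ the sum over $k$ converges absolutely and uniformly. The left side $J$ of \eqref{momid} is therefore
\[
J=\frac{\Gamma(q-\frac12)}{2\pi\ii}\int e^{v-\kappa\sqrt v}\,v^{-q-1/2}\big[v\,\Phi(\xi)+(2q-1)\Phi'(\xi)\big]\dd v.
\]

Put $\omega=\sqrt v$ and $u=\omega(\omega-\kappa)$. Move the contour to a vertical line $\re\omega>\kappa$; the factor $e^u$ decays at infinity between the two contours. The integrand becomes $2e^u\omega^{2-2q}[\Phi-(2q-1)\kappa^{-1}\partial_\omega\Phi]\,\dd\omega$. Integrate the second term by parts and use $2\Phi\,\dd\omega=\kappa\,\dd u/(2\omega\sqrt u)$. The result is
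\be\label{hankel}
J=\frac{\Gamma(q-\frac12)}{2\pi\ii}\int\frac{e^u\,\dd u}{\sqrt u}\;
\frac{(2q-1)\omega^2-(q-1)\kappa\omega-(2q-1)(q-1)}{\omega^{2q}},
\en
where $\omega=\kappa/2+\sqrt{u+\kappa^2/4}$ and the path is a Hankel contour around $(-\infty,0]$.

Choose this contour in $|u|>\kappa^2$, and insert the Lagrange expansion
\[
\omega^{-2\mu}=u^{-\mu}+\sum_{n\ge1}\frac{(-\kappa)^n}{n!}\,\frac{\mu\,\Gamma(\mu+\frac n2)}{\Gamma(\mu+1-\frac n2)}\,u^{-\mu-n/2}
\]
for $\mu=q-1$, $q-\frac12$ and $q$. Each term is integrated by $(2\pi\ii)^{-1}\int e^uu^{-a}\dd u=1/\Gamma(a)$. The constant term of $J$ is $(2q-1)-2(q-1)=1$. For $n\ge1$ and $l=n/2$, the coefficient of $(-\kappa)^n/n!$ is
\[
\frac{2(q-1)\,\Gamma(q+\frac12)\,\Gamma(q-1+l)}{\Gamma(q+1-l)\,\Gamma(q+\frac12+l)}
\Big[(q-l)\big(q+l-\tfrac12\big)+l\big(q+l-\tfrac12\big)-q(q+l-1)\Big].
\]
The bracket equals $q/2$. Hence $J=M_q(\kappa)$, which is \eqref{momid}.

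Finally, fix the contour in \eqref{hankel} and let $\kappa\to\infty$. We have $\omega/\kappa\to1$ and $\kappa/2\le|\omega|\le\kappa+|u|^{1/2}$, so dominated convergence gives
\be\label{large}
M_q(\kappa)\sim\frac{q\,\Gamma(q-\frac12)}{\sqrt\pi}\,\kappa^{2-2q}.
\en
This matches \eqref{fractal} and completes the proof of Theorem~\ref{T2}.\qed

\section{The Rosenzweig--Porter model}

We now take $\varrho=\varphi_1$, as in \cite{TO}. In this case the window can be removed.

\begin{theorem}\label{T3}
For standard Gaussian $x_i$, both parts of Theorem~\ref{T2} remain true when $\varphi_\tau(E-E_\alpha)$ in \eqref{A} is replaced by $\delta(E-E_\alpha)$.
\end{theorem}

\begin{proof}
Use the units $\tau=1$. The sample mean of the $d_i$ is Gaussian with variance $L^2/N=\sigma^2$. It is independent of the centred levels, and it shifts the spectrum without changing the eigenvectors. The sharp and the windowed averages are therefore the convolutions of one and the same measure with $\varphi_{\sigma^2}$ and $\varphi_{\sigma^2+1}$. For $\sigma\ge2$, differentiation in the variance gives $|\varphi_{\sigma^2+1}-\varphi_{\sigma^2}|\le C\sigma^{-2}\varphi_{2\sigma^2+1}$. Hence the two averages of $F$ differ by at most
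\be\label{sharp}
\frac C{\sigma^2}\int\varphi_{\sigma^2}(E-E')\,\A_{E'}[\,|F|\,]\,\dd E'.
\en
The function $M_q$ is continuous and, by \eqref{momid}, positive on $[0,\infty)$. By \eqref{large} it is comparable to $(1+\kappa)^{2-2q}$. Take $F=Y_q$. Applying \eqref{goal} on $K+[-1,1]$ shows that the range $|E'-E|\le L$ contributes $O(\kappa M_q(\kappa))$ to the integral. Since $\int\A_{E'}[Y_q]\,\dd E'\le N^2$, the remaining range contributes at most $N^2\sigma^{-1}e^{-N/2}$, whereas $\kappa M_q(\kappa)\ge c\sigma^{-1}N^{-q}$. So \eqref{sharp} is a relative error of order $\sigma^{-2}$. Bounded $F$ are covered by the case $q=1$.
\end{proof}

For $\sigma^2=N^{\gamma-1}$ and $E=0$ we have $\kappa^2=\frac\pi2N^{2-\gamma}$. Thus, for every $\gamma>1$ and $q>1/2$,
\be\label{RPall}
I_q\sim M_q\Big(\sqrt{\pi/2}\;N^{1-\gamma/2}\Big).
\en
If $\gamma<2$ and $q$ is an integer, \eqref{large} turns this into $q(2q-3)!!\,\pi^{1-q}N^{(\gamma-2)(q-1)}$. This is the formula of \cite{TO}, and it agrees with \cite{BS,FSS}. If $\gamma>2$ it gives $I_q\to1$. The series begins with
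\[
M_q(\kappa)=1-\frac{\Gamma(q-\frac12)}{\Gamma(q-1)}\,\kappa+O(\kappa^2),
\]
and this ratio of gamma functions is the one produced by resonant pairs of levels \cite{ME}.

For the inverse participation ratio the series can be summed. At $q=2$ the even terms of \eqref{Mq} stop at $n=4$, and the duplication formula turns the odd terms into a Kummer function:
\be\label{M2}
M_2(\kappa)=1+\frac25\kappa^2+\frac2{105}\kappa^4-\frac{\sqrt\pi}2\,\kappa\;{}_1F_1\Big(-\frac32;3;-\frac{\kappa^2}4\Big).
\en
At $\gamma=2$ and $E=0$ this gives $I_2\to0.3412\ldots$, whereas the fractal-phase formula continued to $\gamma=2$ would give $2/\pi=0.6366\ldots$

The critical eigenvectors differ from those of both adjacent phases. Since $1\le W<\infty$, their limit law has the same null sets as $\mathbb B_\kappa$. The number of intensities above $\delta$ is therefore asymptotic to $\kappa/\sqrt{\pi\delta}$ as $\delta\to0$, so the $j$th largest one behaves almost surely as $\kappa^2/(\pi j^2)$. Moreover, $Y_2$ is almost surely less than one, yet it lies in any neighbourhood of one with positive probability. The participation ratio thus remains random as $N\to\infty$.

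\section{Conclusions}

With exponential weights in the saddle-point equations and a Gaussian energy window of variance $\tau$, the Breit--Wigner description of an eigenvector of $H_0+V$ is exact for every matrix size and every $H_0$. The large-$N$ formula \eqref{TO} is what remains when the random root concentrates. At the localisation transition of the Rosenzweig--Porter model it does not concentrate, but the resulting Poisson problem can be solved. It yields the weight \eqref{W}, which fixes the limit law of the ranked intensities, and the function \eqref{Mq}, which gives the leading behaviour of the disorder-averaged moments with $q>1/2$ for all $\gamma>1$.

The cancellation behind Theorem~\ref{T1} uses both the Gaussian law of $V$ and its unitary symmetry. We have not obtained a counterpart for real symmetric perturbations, or for the joint law of several eigenvectors.

\end{document}
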